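# A Cube-Root Law for the Expressive Power of Saturating Networks with Noisy Parameters

Claude

*Autonomous unpublished manuscript*

## Abstract

Along a line in input space, a hard tanh network of width $k$ and depth $n$ with hand-picked weights can undergo about $k^n$ neuron transitions. For random weights, Raghu et al. found about $k^{n/2}$. We determine what lies between. The weights may be chosen arbitrarily, but the parameters then receive Gaussian noise of relative size $\epsilon$. Up to a constant or logarithmic factor per layer, we prove the following.

1. *Expressivity obeys a cube-root law.* The best growth per layer of transitions and of trajectory length is $\min\{k,\sqrt k\,\epsilon^{-1/3}\}$. At fixed precision no design beats $\sqrt k$, and the extremal rate needs precision $k^{-3/2}$.
2. *Changing the activation helps only a little.* We find the best rate among bounded monotone activations with any given number of breakpoints. It never exceeds $\sqrt{k/\epsilon}$.
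3. *The law extends to the whole input space.* With noisy biases and inputs in $\mathbb R^m$, the best growth of activation patterns is the $m$-th power of the one-dimensional rate.

## 1 Introduction

A common explanation for the success of deep networks is that each layer can fold the output of the previous one, so that complexity multiplies with depth. Explicit constructions make this precise (Montúfar et al., 2014; Telgarsky, 2015; Serra et al., 2018).

Raghu et al. (2017) asked how closely such constructions reflect ordinary networks, and supplied two benchmarks for hard tanh. Their Theorem 1 limits the number of activation patterns to about $(2k)^{mn}$ for all weights. Along a line this is a factor of order $k$ per layer, which a sawtooth attains. Their Theorem 4 gives, under a saturation assumption, a factor of order $\sqrt k$ per layer for large Gaussian weights. Random networks have been studied extensively (Poole et al., 2016; Price and Tanner, 2019; Hanin and Rolnick, 2019a,b; Hanin et al., 2022; Özkan and Hirsch, 2026b).

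Less is known about networks that are designed or trained, and then stored imperfectly. Montúfar et al. noted that region counts survive sufficiently small perturbations. Hanin and Rolnick (2019a) showed numerically that moderate noise destroys a sawtooth, and bounded expected region counts through bias densities and gradients. For hard tanh with large weights, estimating those gradients layer by layer gives a factor $k/\delta$, where $\delta$ is the bias noise relative to the largest weight. This is no better than the worst case when $\delta\le1$. Özkan and Hirsch (2026a) proved large deviation bounds for one perturbed construction, the tent map of width three.

Two questions remain. Could a more careful design keep the factor $k$ in spite of noise? If not, how much expressivity does a given precision allow?

**Our contributions: the trade-off between precision and expressivity.** We answer both questions for bounded monotone activations. As in smoothed analysis (Spielman and Teng, 2004), we maximize over networks and average over noise. We give:

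1. *An upper bound for all weights* on transitions and trajectory length (Theorem 1).
2. *A matching construction* across noise levels and numbers of breakpoints (Theorem 2).
3. *Matching bounds on activation patterns* in every fixed input dimension (Theorem 3).

The upper bounds build on the classical fact that a monotone function of $k$ variables has total influence $O(\sqrt k)$ (O'Donnell, 2014; see Keller et al., 2012, for Gaussian influences). Our handling of many neurons at once was suggested by Kane's (2014) argument for intersections of halfspaces. In higher dimensions we use random cuttings (Clarkson, 1987). The construction follows single-neuron flips in the large weight limit, as Raghu et al. did for random networks.

## 2 Expressivity under Noise

A network has $n$ hidden layers of width $k\ge2$. Its input is $z^{(0)}\in\mathbb R^m$, and
$$h^{(d)}=W^{(d)}z^{(d-1)}+b^{(d)},\qquad z^{(d)}=\phi(h^{(d)}).$$

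**Definition:** A *$P$-step activation* is a continuous, nondecreasing, piecewise linear $\phi:\mathbb R\to[-1,1]$ with at most $2P$ breakpoints.

Hard tanh, $\operatorname{ht}(h)=\max\{-1,\min\{1,h\}\}$, has $P=1$.

**Definition:** Fix any *nominal* weights and biases. Give each neuron a scale $s>0$ that is at least the absolute value of each incoming weight. The network has *$(\epsilon,\delta)$-noise* if we add $\mathcal N(0,\epsilon^2s^2)$ to each of these weights and $\mathcal N(0,\delta^2s^2)$ to the neuron's bias, all independently.

The noise is drawn once and shared by all inputs. We assume $0\le\epsilon\le1$ and $0<\delta\le\sqrt k$, and put
$$\Delta=\sqrt{\delta^2+k\epsilon^2},\qquad \kappa=1+\ln(\Delta/\delta).$$
Three cases are of most interest:

- Equal noise on all parameters, $\delta=\epsilon$. Here $\kappa=O(\log k)$.
- Noise shaped like a standard initialization, $\delta=\epsilon\sqrt k$. Here $\kappa<2$.
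- Bias noise alone, $\epsilon=0$. Here $\kappa=1$.

The rate in all our results is
$$\lambda_P=\min\Big\{Pk,\ \Big(\frac{Pk^2}{\Delta}\Big)^{1/3},\ \frac{k^{3/4}}{\Delta^{1/2}}\Big\}.$$
The first term is smallest when $P^2\Delta\le1/k$, and the last when $P^2\Delta\ge\sqrt k$. We write $\lambda_\infty$ for the last term. In the first two cases above,
$$\lambda_1\asymp\min\{k,\sqrt k\,\epsilon^{-1/3}\},\qquad \lambda_\infty\asymp\sqrt{k/\epsilon}.$$
The letters $c,C$ denote positive absolute constants that may change from line to line.

### 2.1 Transitions and Trajectory Length

**Definition:** Let the input move along a segment from $x_0$ to $x_1$ as $t$ runs over $[0,1]$. The number of *transitions* $\mathcal T$ counts the pairs (neuron, $t$) at which the pre-activation equals a breakpoint. The *trajectory length* $l$ is the Euclidean length of $z^{(n)}(t)$.

**Theorem 1.** *Upper Bound for All Weights.* Consider any network with $(\epsilon,\delta)$-noise and any fixed segment.

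(a) For a $P$-step activation, $\mathbb E\,\mathcal T$ and $\mathbb E\,l$ are at most
$$(Pk)^2\,\big(C\kappa^{2/3}\lambda_P\big)^n .$$

(b) For any nondecreasing Lipschitz $\phi:\mathbb R\to[-1,1]$, such as tanh, both $\mathbb E\,l$ and the expected number of zeros of each pre-activation are at most
$$k^2\big(1+\|x_1-x_0\|_1/\delta\big)\big(C\kappa^{1/2}\lambda_\infty\big)^n .$$

Neither bound depends on the size of the weights. The proof is in Appendix A, and for hard tanh it runs roughly as follows. Let $V_d$ bound how often a neuron reading layer $d$ crosses a given level. In units of the noise, the trajectory in layer $d-1$ has length about $kV_{d-2}/\Delta$. Along a straight unit of that length, the $q$ neurons of layer $d$ that switch do so in an unpredictable order. A weighted sum of them therefore crosses a level only $O(\sqrt q)$ times. There are about $kV_{d-1}$ switches in all, so Cauchy–Schwarz gives the main term
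$$V_d\lesssim k\,\Delta^{-1/2}\sqrt{V_{d-1}V_{d-2}} .$$
This recurrence grows at the rate $(k^2/\Delta)^{1/3}$.

### 2.2 A Matching Construction

**Theorem 2.** *Attaining the Rate.* There is an absolute constant $L_0$ such that the following holds whenever $L_0\le L\le k^{1/4}$. For all $n,P,\epsilon,\delta$ there are a $P$-step activation and a network with scalar input such that, under $(\epsilon,\delta)$-noise and along $[-1,1]$,
$$\mathbb P\Big(\min\{\mathcal T,\,Pl\}\ge(c\lambda_P/L)^n\Big)\ge(1-e^{-cL})^n .$$
For $P=1$ the activation is hard tanh.

With $L=L_0$, both $\mathbb E\,\mathcal T$ and $P\,\mathbb E\,l$ are at least $(c\lambda_P)^n$. So for large $k$ the base in Theorem 1(a) is optimal up to $O(\kappa^{2/3})$, which is a constant when $\delta\ge\epsilon\sqrt k$. Taking $P$ large gives the same conclusion for part (b). Taking $L$ of order $\log n$ gives a bound with high probability.

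For hard tanh, each neuron compares the sum of the previous layer with a threshold, and the signs alternate. The thresholds are spread over $[-A,A]$, so one flip triggers about $k/A$ flips in the next layer. We therefore want $A$ small. However, noise leaves about $k\Delta/A$ neurons undecided, and their fluctuation $\sqrt{k\Delta/A}$ must stay within the next layer's range. This suggests $A\asymp(k\Delta)^{1/3}$. Appendix B gives the proof.

### 2.3 Activation Patterns

**Definition:** An *activation pattern* records the linear piece of $\phi$ used by each neuron. Let $\mathcal A$ be the number of patterns that occur on a nonempty open subset of $\mathbb R^m$.

**Theorem 3.** *Activation Patterns with Noisy Biases.* Let $\phi$ be hard tanh and $\epsilon=0$, so that $\lambda_1=\min\{k,(k^2/\delta)^{1/3}\}$. Every network satisfies
$$\mathbb E\,\mathcal A\le k^{2m}\,(C_m\lambda_1\ln k)^{mn}.$$
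If $k\ge Cm$ and $\delta^2\le k/(2m)$, some network satisfies $\mathbb E\,\mathcal A\ge(c_m\lambda_1)^{mn}$. The constants $c_m,C_m>0$ depend only on $m$.

The proof, in Appendix C, counts vertices of the activation regions. Its main tool is a version of the influence bound for Jacobian determinants.

## 3 Insights from the Cube-Root Law

### 3.1 Design and Chance

Gaussian initialization with equal weight and bias scales is the case of zero nominal parameters, $\epsilon=1$ and $\delta=\sqrt k$. Theorem 1 bounds its growth by $C\sqrt k$ per layer, however large the scale. It gives the same order for *every* nominal network when $\delta=\epsilon\sqrt k$ and $\epsilon$ is fixed. The rate that Raghu et al. found for random networks is thus the best available at fixed precision, up to a constant.

### 3.2 Expressivity and Precision

Take hard tanh and $\delta=\epsilon$. By Markov's inequality, any network has at least $(\alpha k)^n$ transitions with probability at most
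$$k^2\Big(\frac{C\ln^2k}{\alpha^3\,\epsilon\,k^{3/2}}\Big)^{n/3}.$$
This is exponentially small in the depth once $\epsilon$ exceeds a large multiple of $\alpha^{-3}k^{-3/2}\ln^2k$. Conversely, for $\epsilon\le k^{-3/2}$, Theorem 2 keeps an expected factor $ck$ per layer at every depth. Above this threshold, doubling the base costs three bits of precision.

Extra steps in the activation multiply the base by $P^{1/3}$ in this range. The gain stops at $P\asymp\epsilon^{-1/2}$, where doubling the base costs two bits.

## 4 Discussion

The worst-case and random-case estimates of Raghu et al. are the two ends of one curve, which we have determined up to constant or logarithmic factors per layer.

We do not know whether the logarithms can be removed, or whether Theorem 3 holds with equal noise on all parameters. For $P>1$ our bound is sharp for the class of activations, and it does not identify the rate of a particular one such as tanh. The construction uses large weights, and the upper bounds use boundedness of the activation.

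# Appendix

## A Proofs from Section 2.1

### A.1 Notation and Preliminary Results

Here $\phi:\mathbb R\to[-1,1]$ is nondecreasing and Lipschitz. A dot denotes $d/dt$.

*Probes.* A probe of size $K$ consists of a number $a>0$ and functions $y_i(z)=\psi_i(w_i\cdot z)$ for $i\le K$, where each $\psi_i:\mathbb R\to[0,1]$ is monotone and Lipschitz. Put $X=a+\sum_iy_i$. Let $V_d$ be the least number such that every probe, evaluated along $z^{(d)}(t)$, satisfies
$$\mathbb E\int\frac{\|\dot y\|_1}{\sqrt X}\,dt\le\sqrt K\,V_d .$$
By conditioning, this also holds for random probes independent of layers $1,\dots,d$.

To bound $V_d$ it suffices to treat smooth $\psi_i$. Indeed, mollifications converge uniformly, the integral is lower semicontinuous under uniform convergence, and Fatou's lemma applies.

**Lemma 1.** *Level Crossings.* A pre-activation $h$ in layer $d$ satisfies $\mathbb E\,\#\{t:h(t)=\theta\}\le V_{d-1}$ for every $\theta$. Hence $\mathbb E\int\omega(h)|\dot h|\,dt\le V_{d-1}\int\omega$ for every measurable $\omega\ge0$.

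*Proof.* Write $h=f+s\delta\xi$, where $\xi$ is the neuron's standard normal bias noise. By the area formula, the average over $\xi$ of the number of solutions is $\int|\dot y|\,dt$, where $y=\Phi((f-\theta)/(s\delta))$ and $\Phi$ is the normal distribution function. This is a probe of size one on layer $d-1$, with $X\le1+a$. Let $a\to0$. The second claim is the area formula again. ∎

For a smooth probe, a direction $v$ and signs $\eta\in\{\pm1\}^K$, define
$$D(z;v)=\frac{\sum_i|\nabla y_i\cdot v|}{\sqrt X},\qquad H_\eta(z)=\frac{\sum_i\eta_iy_i}{\sqrt X}.$$
Then $D(z;\cdot)$ is a seminorm and $|H_\eta|\le\sqrt K$. By monotonicity there are signs $\eta(v)$, independent of $z$, with $\eta_i(v)\,\nabla y_i\cdot v\ge0$.

**Lemma 2.** *A Potential for Each Direction.* For all $\eta$ and $v$,
$$|\nabla H_\eta\cdot v|\le\tfrac32D(z;v),\qquad \nabla H_{\eta(v)}\cdot v\ge\tfrac12D(z;v).$$

*Proof.* We have
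$$\nabla H_\eta\cdot v=\frac{\sum_i\eta_i\nabla y_i\cdot v}{\sqrt X}-\frac{\sum_i\eta_iy_i}{2X}\cdot\frac{\sum_i\nabla y_i\cdot v}{\sqrt X}.$$
In absolute value the first term is at most $D$ and the second at most $D/2$. The first equals $D$ when $\eta=\eta(v)$. ∎

In particular, $\int D(z;\dot z)\,dt\le4\sqrt K$ on any straight segment. Thus $V_0\le4$. For a $P$-step activation, counting affine pieces gives
$$V_d\le4(2Pk+1)^d.\tag{1}$$

*Length in units of noise.* Put
$$r_d=\sqrt{\delta^2+\epsilon^2\|z^{(d)}\|_2^2},\qquad \Lambda_d=\int\frac{\|\dot z^{(d)}\|_1}{r_d}\,dt .$$
For $d\ge1$ we have $\delta\le r_d\le\Delta$. A network might try to escape weight noise by keeping most activations near zero. The next lemma limits the gain to a factor $\kappa$.

**Lemma 3.** *Length from Crossings.* For $d\ge1$, $\mathbb E\Lambda_d\le C\kappa kV_{d-1}/\Delta$.

*Proof.* Write $z=z^{(d)}$ and $r=r_d$, and split $\|\dot z\|_1$ according to the size of $z_j$. For coordinates with $|z_j|\le\delta/\Delta$, use $r\ge\delta$ and Lemma 1 with $\omega=\phi'\,1\{|\phi|\le\delta/\Delta\}$. They contribute at most $2kV_{d-1}/\Delta$.

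The remaining values are covered by at most $2\kappa$ dyadic bands $\theta/2<|z_j|\le\theta$, with $\theta\le1$. For one band, take
$$y_{j,\pm}=\min\{1,(\pm2z_j/\theta-1)_+\},\qquad a=k\delta^2/\Delta^2 .$$
This is a probe of size $2k$ on layer $d-1$. The band contributes at most $\frac\theta2\|\dot y\|_1$ to $\|\dot z\|_1$ for almost every $t$.

We have $\sum y_{j,\pm}\le\min\{k,4\|z\|_2^2/\theta^2\}$ and $\Delta^2/k=\delta^2/k+\epsilon^2$. Therefore
$$\frac{\Delta^2\theta^2}{k}X\le2\delta^2+4\epsilon^2\|z\|_2^2\le4r^2 .$$
So $\theta/(2r)\le\sqrt k/(\Delta\sqrt X)$, and the band contributes at most $\sqrt2\,kV_{d-1}/\Delta$ to $\mathbb E\Lambda_d$. ∎

*The noise of one layer.* Fix $d\ge1$ and condition on the lower layers. Write $x=z^{(d-1)}$, $z=z^{(d)}$ and $r=r_{d-1}$. Neuron $j$ of layer $d$ has pre-activation $h_j=s_ju_j$, where
$$u_j=M_j\cdot x+\beta_j+g_j\cdot(\epsilon x,\delta),\qquad \|M_j\|_\infty\le1,$$
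and the $g_j$ are independent standard Gaussian vectors.

At a fixed $t$, let $\xi_j$ be the component of $g_j$ along the unit vector $(\epsilon x,\delta)/r$. Let $\partial_j$ be the derivative in that direction, so $\partial_ju_j=r$. Put $\nu_j=g_j\cdot(\epsilon\dot x,0)$. Then
$$\dot u_j=M_j\cdot\dot x+\nu_j,\qquad \mathbb E\nu_j^2\le\epsilon^2\|\dot x\|_1^2,\qquad|\partial_j\nu_j|\le\epsilon\|\dot x\|_1.\tag{2}$$

**Lemma 4.** *Weighted Influences.* Let $\chi_j\ge0$ be a locally Lipschitz function of $g_j$ that, with its gradient, has polynomial growth. Let $e_j$ be the $j$-th coordinate vector. Then
$$\mathbb E\sum_j\chi_j\,s_j\phi'(h_j)\,D(z;e_j)\le\frac{2\sqrt K}{r}\Big(\sum_j\mathbb E\big[\chi_j^2+(\partial_j\chi_j)^2\big]\Big)^{1/2}.$$

*Proof.* We have $\partial_jz=rs_j\phi'(h_j)e_j$. By Lemma 2 and Gaussian integration by parts, the left side is at most
$$\frac2r\,\mathbb E\sum_j\chi_j\,\partial_jH_{\eta(e_j)}=\frac2r\,\mathbb E\sum_jH_{\eta(e_j)}Y_j,\qquad Y_j=\xi_j\chi_j-\partial_j\chi_j .$$
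The $Y_j$ are independent and centered. Another integration by parts gives $\mathbb EY_j^2=\mathbb E[\chi_j^2+(\partial_j\chi_j)^2]$.

Put $Z_i=\sum_j\eta_i(e_j)Y_j$. Since $\sum_iy_i^2\le X$,
$$\sum_jH_{\eta(e_j)}Y_j=\sum_i\frac{y_i}{\sqrt X}Z_i\le\Big(\sum_iZ_i^2\Big)^{1/2}.$$
Finally, $\mathbb EZ_i^2=\sum_j\mathbb EY_j^2$ for each $i$. ∎

### A.2 Proof of Theorem 1

**A recurrence for every activation.** Apply Lemma 4 with $\chi_j=|\dot u_j|$. By (2), each expectation on its right side is at most $3\|\dot x\|_1^2$. Integrating over $t$ gives $V_d\le4\sqrt k\,\mathbb E\Lambda_{d-1}$. With Lemma 3,
$$V_1\le4\sqrt k\,\|x_1-x_0\|_1/\delta,\qquad V_d\le C\kappa\lambda_\infty^2V_{d-2}\quad(d\ge2).\tag{3}$$
Lemma 1 bounds the number of zeros, and with $\omega=\phi'$ it gives $\mathbb E\,l\le2kV_{n-1}$. This proves (b).

**A recurrence for $P$-step activations.** Let $d\ge2$, write $\Lambda=\Lambda_{d-1}$, and let $N$ be the number of affine pieces of $x(t)$. By Lemma 1,
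$$\mathbb EN\le1+2Pk\sum_{i\le d-2}V_i .$$

Cut these pieces into at most $N+\Lambda$ intervals $J$ with $\int_J\|\dot x\|_1/r\,dt\le1$. Since $|\dot r|\le\|\dot x\|_1$, the function $\ln r$ varies by at most $1$ on $J$. Hence
$$|J|\,\|\dot x\|_1\le\max_Jr\le3r(t)\qquad(t\in J).\tag{4}$$

Call a neuron of layer $d$ *steady* on $J$ if it meets no breakpoint there. Write $\dot z=v+\tilde v$, where $v$ consists of the steady coordinates. Then $v$ is constant on $J$. With $H=H_{\eta(v)}$, Lemma 2 gives
$$D(z;\dot z)\le2\nabla H\cdot(\dot z-\tilde v)+D(z;\tilde v)\le2\frac{d}{dt}H(z)+4D(z;\tilde v).$$
This holds for every realization of the noise. Summing over the intervals,
$$\int D(z;\dot z)\,dt\le4\sqrt K(N+\Lambda)+4\int D(z;\tilde v)\,dt.\tag{5}$$

Let $\varrho_j(t)$ be the distance from $u_j(t)$ to the breakpoints of $u\mapsto\phi(s_ju)$. Define
$$I_j=1\{\varrho_j\le7r\},\qquad \chi_j=|\dot u_j|\min\{1,(7-\varrho_j/r)_+\}+2|\nu_j| .$$
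By (2), at least one of $|\dot u_j|\le2|\nu_j|$ and $|\dot u_j|\le2\|\dot x\|_1$ holds. In the second case, (4) shows that an unsteady neuron has $\varrho_j\le6r$. So in both cases $|\tilde v_j|\le s_j\phi'(h_j)\chi_j$.

The same alternative gives $\dot u_j^2\le2\|\dot x\|_1|\dot u_j|+4\nu_j^2$. Also $|\partial_j\chi_j|\le|\dot u_j|I_j+3\epsilon\|\dot x\|_1$. Therefore
$$\mathbb E\big[\chi_j^2+(\partial_j\chi_j)^2\big]\le C\|\dot x\|_1\,\mathbb E\big[|\dot u_j|I_j\big]+C\epsilon^2\|\dot x\|_1^2 .$$
Apply Lemma 4, and then Cauchy–Schwarz over $t$ and the lower layers. This gives
$$\mathbb E\int D(z;\tilde v)\,dt\le C\sqrt K\Big(\sqrt{\mathbb E\Lambda\;\mathbb EQ}+\epsilon\sqrt k\,\mathbb E\Lambda\Big),\qquad Q=\sum_j\int\frac{|\dot u_j|I_j}{r}\,dt.\tag{6}$$

Since $\delta\le r\le\Delta$, we have $I_j/r\le\sum_b\omega(u_j-b)$, where $b$ runs over the breakpoints and
$$\omega(u)=\frac{1\{|u|\le7\Delta\}}{\max\{\delta,|u|/7\}},\qquad\int\omega=14\kappa .$$
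Lemma 1 applies equally to $u_j=h_j/s_j$, so $\mathbb EQ\le28P\kappa kV_{d-1}$. Combining (5), (6), Lemma 3 and $\epsilon\sqrt k\le\Delta$, we obtain
$$V_d\le C\Big[1+Pk\sum_{i\le d-2}V_i+\kappa k\Big(1+\frac1\Delta\Big)V_{d-2}+\kappa k\sqrt{\frac P\Delta}\,\sqrt{V_{d-1}V_{d-2}}\Big].\tag{7}$$

**Solving the recurrences.** Put $\mu=\kappa^{2/3}\lambda_P\ge1$. We claim that $V_d\le12Pk\,(C_1\mu)^d$ for a large absolute constant $C_1$. For $d\le1$ this follows from (1).

If $P^2\Delta\le1/k$, the claim follows from (1) for all $d$. If $P^2\Delta\ge\sqrt k$, it follows from (3).

In the remaining range $\lambda_P^3=Pk^2/\Delta$, and both $Pk$ and $k/\Delta$ are at most $\lambda_P^2$. So (7) becomes
$$V_d\le C\Big[1+\mu^2\sum_{i\le d-2}V_i+\mu^{3/2}\sqrt{V_{d-1}V_{d-2}}\Big].$$
By induction the right side is at most $12Pk(C_1\mu)^d\cdot C(3C_1^{-2}+C_1^{-3/2})$, which proves the claim.

Part (a) follows, since $\mathbb E\,\mathcal T\le2Pk\sum_{d<n}V_d$ and $\mathbb E\,l\le2kV_{n-1}$. ∎

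## B Proofs from Section 2.2

### B.1 Notation and Preliminary Results

If $P^2\Delta>\sqrt k$, replace $P$ by $\max\{1,\lfloor k^{1/4}\Delta^{-1/2}\rfloor\}$. This does not increase $P$, and changes $\lambda_P$ by at most a constant factor. So we may assume $P^2\Delta\le\sqrt{2k}$. We also take $k$ even. For odd $k$, give one neuron per layer zero outgoing nominal weights and never count its crossings.

*The network.* Put
$$A=L\max\{1/P,\ (k\Delta/P)^{1/3}\},\qquad\tau=2A/P .$$
Our assumptions give
$$\tau\ge L\Delta,\qquad k/A\ge\lambda_P/L\ge L/2,\qquad 1+k\Delta/\tau\le2(AP/L)^2.\tag{8}$$
For $p\le P$ and $j\le k$, let
$$\tau_p=\Big(p-\frac{P+1}2\Big)\tau,\qquad\theta_j=\Big(j-\frac{k+1}2\Big)\frac\tau k,\qquad\sigma_j=(-1)^j .$$
The points $\theta_j+\tau_p$ are the midpoints of $kP$ equal subintervals of $[-A,A]$. We call them the *grid*.

For a large scale $s$, the activation is $\phi(h)=\frac1P\sum_p\operatorname{ht}(h-s\tau_p)$. It is odd, and equals hard tanh when $P=1$. In every layer, neuron $j$ has scale $s$ and nominal pre-activation $s\sigma_j(S(x)-\theta_j)$, where $S(x)$ is the sum of the coordinates of its input $x$.

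With noise, its output is $\sigma_j\phi(sv_j(x))$, where
$$v_j(x)=S(x)-\theta_j+\zeta_j(x).$$
The $\zeta_j$ are i.i.d. centered Gaussian affine functions that do not depend on $s$. Their standard deviation is at most $\Delta$ whenever $\|x\|_\infty\le1$. Away from the points $\tau_p$, the function $\phi(sv)$ equals $\phi_0(v)=\frac1P\sum_p\operatorname{sgn}(v-\tau_p)$ for large $s$.

*Edges and their children.* An *edge* is an axis-parallel segment of length $2/P$ in the cube $\{\|x\|_\infty\le1\}$. It is *good* if $|S|\le A/2$ on it. The input interval $[-1/P,1/P]$ is a good edge.

Neuron $j$ is *tame* on an edge $E$ if $|\zeta_j|\le\tau/4$ at both endpoints, and hence on all of $E$. Each interior point $x\in E$ where a tame $v_j$ crosses some $\tau_p$ produces a *child* edge in the next layer. On the child, coordinate $j$ runs through the $p$-th step of $\sigma_j\phi_0$, and each other coordinate $i$ equals $\sigma_i\phi_0(v_i(x))$. Edges are counted with multiplicity.

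**Lemma 5.** *Many Children.* The number of children of a good edge $E$ has mean $\mu_E\ge k/(4A)$. It is below $\mu_E/2$ with probability at most $e^{-cL}$.

*Proof.* Let $S_0$ and $S_0+2/P$ be the values of $S$ at the endpoints. Let $(\zeta,\zeta')$ have the law of one neuron's noise at these endpoints. By (8), the tame event has probability at least $1/2$. On that event, $S_0+\zeta$ and $S_0+2/P+\zeta'$ lie in $[-A,A]$. Counting the grid points between them gives
$$\mu_E\ge\mathbb E\Big[1_{\rm tame}\Big(\frac k\tau\Big(\frac2P+\zeta'-\zeta\Big)-1\Big)\Big]=\mathbb P({\rm tame})\Big(\frac kA-1\Big)\ge\frac k{4A}.$$
The equality uses the symmetry $(\zeta,\zeta')\mapsto(-\zeta,-\zeta')$.

The neurons contribute independently, and each contributes at most $2+1/A$ children. Chernoff's inequality bounds the lower tail by $\exp(-k/(64A+32))\le e^{-cL}$. ∎

**Lemma 6.** *Few Bad Children.* The expected number of children of a good edge $E$ that are not good is at most $Ce^{-cL}\mu_E$.

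*Proof.* Condition on the noise of neuron $j$, and fix a point $x$ at which it produces a child. Write $S=S(x)$. Let $\zeta$ be a fresh variable with the law of a neuron's noise at the fixed point $x$. Put
$$Z_i=\sigma_i\phi_0(v_i(x)),\qquad\bar Z_i=\sigma_i\,\mathbb E\,\phi_0(S-\theta_i+\zeta).$$
At a point $z$ of the child,
$$S(z)=\sum_{i\ne j}(Z_i-\bar Z_i)+\sum_i\bar Z_i+(z_j-\bar Z_j).\tag{9}$$

The $\theta_i$ span less than $\tau$. So for each value of $\zeta$, the sequence $i\mapsto\phi_0(S-\theta_i+\zeta)$ is monotone with range at most $2/P$. The signs alternate and $k$ is even, so $|\sum_i\bar Z_i|\le2/P$.

Let $G_i(u)=\frac P2\big[\phi_0(S-\theta_i+u)-\phi_0(S-\theta_i)\big]$. Counting steps and grid points gives
$$|G_i(u)|\le1+|u|/\tau,\qquad\sum_i|G_i(u)|\le1+k|u|/\tau .$$
The value $\sigma_j\phi_0(S-\theta_j)$ is within $2/P$ of $z_j$ by tameness, and within $4/P$ of $\bar Z_j$ by the first inequality. So the last two terms of (9) total at most $8/P\le A/4$ in absolute value.

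The two inequalities, together with (8), also give
$$\sum_i\mathbb E\big[G_i(\zeta)^2e^{|G_i(\zeta)|}\big]\le C(1+k\Delta/\tau)\le C(AP/L)^2 .$$
Put $\gamma=L/(AP)\le1$. Independence and the inequality $e^u\le1+u+u^2e^{|u|}$ now yield
$$\mathbb E\exp\Big(\pm\frac{\gamma P}2\sum_{i\ne j}(Z_i-\bar Z_i)\Big)\le C .$$
Hence the first term of (9) exceeds $A/4$ in absolute value with probability at most $Ce^{-L/8}$. Sum over $j$ and its children. ∎

### B.2 Proof of Theorem 2

Condition on the layers so far, and suppose they provide $N\ge1$ good edges. Let $\mu=\sum_E\mu_E\ge Nk/(4A)$.

By Lemma 5 and Markov's inequality, the edges with fewer than $\mu_E/2$ children account for more than half of $\mu$ with probability at most $2e^{-cL}$. Otherwise there are at least $\mu/4$ children. By Lemma 6, more than $\mu/8$ children are bad with probability at most $Ce^{-cL}$. So with probability at least $1-Ce^{-cL}$ there are at least $Nk/(32A)$ good children. No independence between edges is needed.

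With probability at least $(1-Ce^{-cL})^n$, the input edge therefore has at least $(k/(32A))^n\ge(c\lambda_P/L)^n$ descendants in layer $n$.

It remains to choose $s$. The tree of descendants is finite and does not depend on $s$. Almost surely, at each point where $v_j$ crosses $\tau_p$, no other neuron of that layer is at a step. So for all sufficiently large $s$, the layer maps the subsegment $\{|v_j-\tau_p|\le1/s\}$ affinely onto the child. Different children of an edge come from disjoint subsegments.

Each descendant in layer $n$ then corresponds to its own input interval, which contributes a transition and length $2/P$. As $s\to\infty$, the probability that this correspondence fails tends to zero. Fix $s$ large, decrease $c$ and increase $L_0$. ∎

## C Proofs from Section 2.3

### C.1 Notation and Preliminary Results

In this appendix constants may depend on $m$, and $1\le j\le m$. For an index set $I$, write $u_I=(u_i)_{i\in I}$, and let $\partial_Iy$ be the Jacobian of $y$ in the coordinates $I$. Write $|u_I(F)|$ for the $|I|$-dimensional volume of the image of $F$, with $|u_\emptyset(F)|=1$.

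We use two standard results.

- *John's theorem.* Every convex body in $\mathbb R^j$ has an affine image lying between the centered balls of radii $1$ and $j$.
- *The net theorem* (Haussler and Welzl, 1987; Blumer et al., 1989). Take a family of sets of VC dimension $D$, and $0<\eta,p\le1/2$. With probability at least $1-p$, an i.i.d. sample of size $C\eta^{-1}(D\ln(1/\eta)+\ln(1/p))$ meets every set of the family that has probability at least $\eta$.

**Lemma 7.** *Influences of Determinants.* Let $v\in\mathbb R^N$ be Gaussian with inverse covariance $Q\preceq2I$. For $a\le j$, let
$$y_a(v)=\psi_a\Big(\sum_iw_{ai}\phi_i(v_i)\Big),$$
where the $\phi_i$ are nondecreasing and Lipschitz, and the $\psi_a$ are Gaussian distribution functions. Put $J_I=\mathbb E|\det\partial_Iy|$ for $|I|=j$. Then $\|J\|_2\le C(\ln 2N)^{j/2}$.

*Proof.* By mollification we may take the $\phi_i$ smooth. The determinant
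$$\det\partial_Iy=\det(w_{ai})_{i\in I}\;\prod_a\psi_a'\;\prod_{i\in I}\phi_i'$$
has constant sign. Its absolute value has integral at most $1$ over $v_I$: substitute $\phi_i(v_i)$ for $v_i$, and then apply the linear map $(w_{ai})_{i\in I}$. The conditional density of $v_I$ given the other coordinates is at most $(2\pi)^{-j/2}\sqrt{\det Q_{II}}\le1$. So $J_I\le1$, whatever the mean of $v$.

Let $Z$ be a centered affine function of $v$ with variance at most $1$, and let $T\ge1$. Tilting by $e^{\pm TZ}$ only shifts the mean of $v$, so $\mathbb E[|\det\partial_Iy|\,e^{\pm TZ}]\le e^{T^2/2}$. Since $|Z|\le T+e^{T|Z|-T^2}$,
$$\mathbb E\big[|\det\partial_Iy|\,|Z|\big]\le TJ_I+2e^{-T^2/2}.\tag{10}$$

We induct on $j$, starting from the empty determinant $1$, for which (10) also holds. Let $y'=(y_2,\dots,y_j)$, with associated vector $J'$. A Jacobian determinant is a divergence:
$$\det\partial_Iy=\sum_{i\in I}\pm\,\partial_i\big(y_1\det\partial_{I\setminus i}\,y'\big).$$
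Let $Y=Q(v-\mathbb Ev)$, which has covariance $Q$. For a unit vector $(\alpha_I)$, the constancy of signs and integration by parts give
$$\sum_I\alpha_IJ_I=\sum_{|I'|=j-1}\mathbb E\Big[y_1\det\partial_{I'}y'\sum_{i\notin I'}\pm\,\alpha_{I'\cup i}Y_i\Big].$$
The inner sum has variance at most $2\alpha_{I'}'^2$, where $\alpha_{I'}'^2=\sum_{i\notin I'}\alpha_{I'\cup i}^2$ and $\|\alpha'\|_2^2=j$. Apply (10) to $y'$ with $T^2=2j\ln 2N$, and then Cauchy–Schwarz. This gives $\|J\|_2\le\sqrt{2j}\,(T\|J'\|_2+2)$. ∎

**Lemma 8.** *Solutions in One Cell.* Let $F\subset\mathbb R^j$ be a convex body, let $|U|\le k$, and let
$$f(t)=f_0(t)+\sum_{i\in U}w_i\,\phi_i(u_i(t)+\xi_i)\in\mathbb R^j .$$
Here $f_0$ and the $u_i$ are affine, the $\phi_i$ are nondecreasing and Lipschitz, and the $\xi_i$ are independent standard normals. Let $\gamma\in\mathbb R^j$ have independent nondegenerate Gaussian coordinates, independent of $\xi$. Then
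$$\mathbb E\,\#\{t\in F:f(t)=\gamma\}\le C(\ln k)^{j/2}\Big(\sum_{I\subseteq U,\ |I|\le j}|u_I(F)|^2\Big)^{1/2}.$$

*Proof.* Both sides are invariant under affine changes of $t$, so put $F$ in the position given by John's theorem. Then any family of at most $j$ affine functions satisfies
$$|u_I(F)|\asymp\Big\|\bigwedge_{i\in I}\nabla u_i\Big\|.\tag{11}$$

Let $\psi_a$ be the distribution function of $\gamma_a$, and put $y_a=\psi_a(f_a)$. By the area formula, the expected number of solutions is $\int_F\mathbb E|\det\partial_ty|\,dt$. This is at most $C\,\mathbb E|\det\partial_ty|$ when $t$ is also taken to be standard Gaussian.

Let $A$ have rows $\nabla u_i$, and put $G=(I+A^\top A)^{1/2}$ and $v=(Gt,\,At+\xi)$. Then $\|t\|^2+\|\xi\|^2\le2\|v\|^2$, so $v$ has inverse covariance at most $2I$. As a function of $v$, the map $y$ has the form required by Lemma 7, with the identity as activation on the first $j$ coordinates.

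The Cauchy–Binet formula and Cauchy–Schwarz give
$$\mathbb E|\det\partial_ty|\le\|J\|_2\sqrt{\det(I+2A^\top A)},\qquad\det(I+2A^\top A)=\sum_{|I|\le j}2^{|I|}\Big\|\bigwedge_{i\in I}\nabla u_i\Big\|^2 .$$
Now apply Lemma 7 and (11). ∎

### C.2 Proof of Theorem 3

Write $\lambda=\lambda_1$. If $\delta<1/k$ then $\lambda=k$, and the bound holds because each layer cuts each region into at most $(2k+1)^m$ parts. So assume $\delta\ge1/k$. Then
$$\lambda^3=k^2/\delta,\qquad k\le\lambda^2,\qquad k/\delta\le\lambda^2 .$$
By monotone convergence it suffices to count patterns inside an arbitrary fixed simplex.

**Walls.** A *wall of layer $d\ge1$* is an equation $h=\theta$, where $h$ is a pre-activation of that layer and $\theta\in\mathbb R$. The facets of the simplex are the walls of layer $0$.

On the closure of an activation region, which is convex, each pre-activation is affine. For a fixed pattern the gradients are deterministic. The constant terms are a unitriangular affine function of the biases, so they have a joint density. Hence, for any finite family of distinct walls, almost surely the walls through a common point of a closed region have independent gradients there. In particular, at most $m$ walls pass through any point, and $m$ walls meet at most once in each closed region.

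Put $B=(2k+1)^m$ and $\rho=C_1\lambda\ln k$, with $C_1$ large. Give each wall of layer $d$ the *weight* $\rho^d$.

**Claim.** The expected number of common points of $m$ distinct walls in the simplex is at most $B$ times the product of their weights.

We induct on the highest layer involved. If it is at most $2$, all the walls are affine on each of the at most $B$ regions of layer $1$, and the claim follows.

Now let the highest layer be $d+1\ge3$, and let it contain $j$ of the walls. We may assume these belong to distinct neurons, since otherwise there is no common point. Call the other $m-j$ walls *base walls*, and let $\Pi$ be $B$ times the product of their weights. Write $x=z^{(d-1)}$.

*Step 1: cells.* Take the facets and the breakpoint walls of layers $1,\dots,d-1$, omitting base walls. They cut the intersection of the base walls into $j$-dimensional polytopes on which $x$ is affine. Call these *coarse cells*.

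Add $R=\lceil C(k/\delta)\ln k\rceil$ independent random walls, each with a uniform neuron of layer $d-1$ and a uniform level in $(-1,1)$. They cut the coarse cells into *cells*. The total weight of all the cutting walls is at most
$$\Omega=C\lambda^2(\ln k)\,\rho^{d-1}.$$

Take any $i\le j$ further walls from layers at most $d$. If a cell meets their intersection, the resulting polytope has a vertex, which lies on $j-i$ cutting walls. Each point lies in at most $2^m$ cells. So the induction hypothesis gives
$$\mathbb E\,\#\{\text{cells meeting the intersection of the $i$ walls}\}\le C\,\Pi\,\Omega^{j-i}\cdot(\text{product of their weights}).\tag{12}$$

Call a cell *small* if its image under $x$ has $\ell_1$-diameter at most $\delta$. A random wall strictly separates points $t,t'$ with probability $\|x(t)-x(t')\|_1/(2k)$. On a coarse cell, walls are affine functions of $j$ variables, and those separating two given points form a double wedge in $\mathbb R^{j+1}$. Double wedges have VC dimension $O(m)$. By the net theorem, all cells inside a given coarse cell are small with probability at least $1-k^{-m}$.

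A coarse cell contains at most $B$ common points of our $m$ walls, since layer $d$ cuts it into at most $B$ parts. By (12) with $i=0$, the cells that are not small therefore contribute at most $C\,\Pi\,\Omega^j$ in expectation.

*Step 2: one small cell.* Condition on the layers below $d$, the biases of the base neurons, and the random walls. Base neurons of layer $d$ are constant on cells. Write the other pre-activations of layer $d$ as $s_q\delta(u_q+\xi_q)$, where $\xi_q$ is the standard normal bias noise and
$$u_q=M_q\cdot x/\delta+\text{const},\qquad\|M_q\|_\infty\le1 .$$

Put $T=\sqrt{2(m+2)\ln k}$. For a small cell $F$, let $U_F$ consist of those $q$ for which $u_q$ comes within $T$ of $\pm1/(s_q\delta)$ on $F$. Except with probability $k^{-m}$, all neurons outside $U_F$ are affine on $F$. The exceptional event contributes at most $Bk^{-m}\le C$ common points in expectation.

Otherwise, condition on the noise outside $U_F$ and apply Lemma 8, with $\gamma$ given by the bias noise of the $j$ top neurons. Altogether, the expected number of common points in $F$ is at most
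$$C(\ln k)^{j/2}\sum_{i=0}^j\sqrt{\alpha_i(F)\beta_i(F)},\tag{13}$$
where
$$\alpha_i(F)=\max_{|I|=i}|u_I(F)|,\qquad\beta_i(F)=\sum_{I\subseteq U_F,\,|I|=i}|u_I(F)| .$$

*Step 3: summing over cells.* Expand the wedge product in (11), using $\|M_q\|_\infty\le1$. This gives $\alpha_i(F)\le C\delta^{-i}\sum_{|I|=i}|x_I(F)|$. The sum $\sum_F|x_I(F)|$ is the integral over $\theta\in(-1,1)^i$ of the number of cells meeting $\{h^{(d-1)}_I=\theta\}$. By (12),
$$\mathbb E\sum_F\alpha_i(F)\le C\,\Pi\,\Omega^{j-i}\,(k\rho^{d-1}/\delta)^i .$$

On a small cell, each $u_q$ with $q\in U_F$ stays within $T+1$ of a breakpoint. With probability at least $2^{-i}$ we have $|\xi_q|\le1$ for all $q\in I$. In that case, if $I\subseteq U_F$, the translate $(u_I+\xi_I)(F)$ lies in a fixed set of volume at most $(CT)^i$. Integrate (12) over that set, using the walls $u_I+\xi_I=\theta$ of layer $d$. This gives
$$\mathbb E\sum_{F\text{ small}}\beta_i(F)\le C\,\Pi\,\Omega^{j-i}\,(kT\rho^d)^i .$$

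By (13) and Cauchy–Schwarz, the expected number of common points is at most
$$C\,\Pi\,(\ln k)^{j/2}\Big(\Omega+\lambda^{3/2}\sqrt T\,\rho^{d-1/2}\Big)^j\le\Pi\,\rho^{(d+1)j}\Big[C\,\frac{\lambda^2(\ln k)^{3/2}}{\rho^2}+C\,\frac{\lambda^{3/2}(\ln k)^{3/4}}{\rho^{3/2}}\Big]^j .$$
The bracket is at most $1$ when $C_1$ is large. This proves the claim.

**Counting patterns.** Each activation region in the simplex has a vertex lying on $m$ facets or breakpoint walls. Each such vertex belongs to at most $2^m$ regions. The claim gives
$$\mathbb E\,\mathcal A\le2^mB\,(m+1+4k\rho^n)^m\le k^{2m}(C_m\lambda\ln k)^{mn}.$$

**The lower bound.** Use $m$ disjoint copies of the hard tanh network of Appendix B, with $L=L_0$ and width $\lfloor k/m\rfloor$. Each copy reads one input coordinate, and all other weights are zero. Since $\epsilon=0$, the copies remain disjoint and are independent.

Within a copy, each descendant gives an open interval on which the pattern is constant. On it, exactly one neuron of the last layer is unsaturated, and its affine pre-activation sweeps $(-1,1)$. The pattern therefore determines the interval, so different descendants have different patterns. Each copy thus has at least $(c_m\lambda)^n$ patterns in expectation, and these expectations multiply. ∎
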